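# A Sharp Law for Compositional Generalization in Entity-Centric Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained with a few objects are often deployed among many. The guarantee of Haramati, Daniel and Tamar for such agents assumes that the optimal Q-function is a single self-attention head for every number of objects, and it stops before the number of objects doubles. We prove a guarantee that assumes nothing about the form of the optimal Q-function. It requires that one step of the environment involves few objects, and it allows stochastic contacts and goals that must be reached in order. The agent uses attention, with any number of heads and arbitrarily large scores, and has a sign-constrained advantage head. If it is $\varepsilon$-accurate with up to $M$ objects, its worst-case value error and regret with $N\ge2M$ objects are, up to constant factors, $\exp(-\Theta((M/N)^r\min\{M,\log(1/\varepsilon)\}))$. Here $r$ is the number of objects that one attention step selects jointly, and the bound is tight for every $r$. For ordinary attention $r=1$, so exact training on $M$ objects reaches order $M^2$ objects and, in the worst case, no further. We also find the exact exponent of $\varepsilon$, and extend the upper bound to smooth Transformers of any depth.

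## 1 Introduction

Entity-centric Reinforcement Learning (RL) represents a scene as a set of objects and processes the set with attention. One policy can then be run with any number of objects, and it sometimes works far outside its training range. The Entity Interaction Transformer (EIT) of Haramati et al. (2024) is trained with 3 cubes and sorts 12.

To explain this *compositional generalization*, Haramati et al. assume that for every $N$

$$Q^*(s_1,\dots,s_N,a)=\frac1N\sum_{i=1}^N\frac{\sum_j\alpha^*(s_i,s_j,a)\,v^*(s_j,a)}{\sum_j\alpha^*(s_i,s_j,a)}.\tag{1}$$

They show that a critic of this form, with accurate values and attention weights on up to $M$ objects, stays accurate on up to $2M-1$ objects. However, (1) is a statement about the solution of the large task, which is the thing we do not know. It is also restrictive. The right side is unchanged when every object is duplicated, although a single arm then has twice as much to do.

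We therefore ask what few-object training guarantees when only the environment and the architecture are known. Optimal values may depend on all objects in a complicated way. A single transition is much simpler, since a robot touches few objects at a time. Our approach is to extrapolate the *Bellman residual*, which involves one transition and the agent's own networks.

Our main contribution is a two-sided answer. We describe attention and contact in one language, as sequences of *lookups* that each select at most $r$ objects. An agent that is $\varepsilon$-accurate with up to $M$ objects is guaranteed a fixed small error up to

$$N\asymp M\cdot\min\{M,\log(1/\varepsilon)\}^{1/r}$$

objects, and no better range holds in general. When $M/N\to t\in(0,1)$ and $1\ll\log(1/\varepsilon)\ll M$, the worst-case error is

$$\varepsilon^{\frac2\pi\arcsin\frac{t^r}{2-t^r}+o(1)}.$$

The proof rests on a representation that may be useful elsewhere. Keep each object independently with probability $p$. Then the expected output of *any* $\ell$ adaptive lookups is a negative binomial average of a bounded sequence, with parameters $\ell$ and $p^r$. This allows analytic continuation from sparse scenes to the full scene.

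Finally, we treat deep softmax Transformers with smooth activations. They satisfy the same upper bound with a finite effective value of $r$, so exact training reaches $M^{1+c}$ objects for some $c>0$.

## 2 Related Work

**Generalization Across Object Counts**: Guestrin et al. (2003) transfer class-based linear value functions between relational MDPs, with bounds relative to a distribution over worlds. Zhou et al. (2022) and Haramati et al. (2024; 2026) demonstrate transfer with neural policies. The theorem of Haramati et al. (2024) is the closest result to ours. Their appendix gives a variant that trades accuracy of the attention weights for separation conditions. Both versions assume (1) and $N<2M$.

**Size and Length Generalization**: Ahuja and Mansouri (2024) and Izzo et al. (2025) compare a model with a target from a prescribed model class. Golowich et al. (2025) assume a sparse target, and Tahmasebi and Weber (2026) assume one that transfers exactly across sizes. Levin and Chandrasekaran (2026) obtain bounds for all sizes when the target is continuous under sampling. That condition excludes targets for which one object among many stays decisive. Yang et al. (2026) show that Transformers used as language recognizers have no computable generalization length. Unlike these positive results, ours places no condition on the form of the target $Q^*$.

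**Extrapolation from Small Subsets**: The threshold $M\asymp\sqrt N$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996), and our case $r=1$ is a relative of it. The exponent $r/(r+1)$ occurs in upper bounds for $r$-distinctness and $r$-DNF formulas (Ambainis, 2007; Sherstov, 2018). Our lookups are stable compression maps (Bousquet et al., 2020; Campi and Garatti, 2023). Their behavior under sampling goes back to Clarkson and Shor (1989) and Gärtner and Welzl (2001). We take the idea of analytic continuation in a deletion probability from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). To our knowledge, the general representation in Lemma 12 and its consequences for RL are new.

## 3 Background

**Multi-Object MDPs**: A *scene* $S=(x,(s_i)_{i\in I})$ consists of a global state $x$, such as the robot's pose, and object states indexed by a finite set $I\subset\mathbb N$. Goals are part of these states. We write $|S|=|I|$. For $T\subseteq I$, the sub-scene $S_T$ keeps $x$ and the objects in $T$. We allow $T=\emptyset$.

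A *task* has an action set $\mathcal A$, a reward with $|R(S,a)|\le1$, a transition kernel $P$ that preserves $I$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $PV(S,a)=\mathbb E[V(S')\mid S,a]$. We assume the usual measurability, so that $V^\pi,V^*,Q^*$ satisfy the Bellman equations. The task may be confined to a family of physically valid scenes that is closed under transitions and deletions. Networks are defined on all scenes.

**Sign-Constrained Critics**: We use critics of the form

$$\hat Q(S,a)=\hat V(S)-\hat A(S,a),\qquad \hat A\ge0\text{ on all scenes}.\tag{2}$$

This is a dueling critic (Wang et al., 2016) whose advantage has a fixed sign, as in Gu et al. (2016). The sign is enforced by the architecture, through a squared output or nonnegative attention values.

**The Two-Constants Theorem**: Let $\Phi$ be analytic on a domain, with $|\Phi|\le K$. Suppose $\limsup|\Phi|\le\eta$ on a boundary set with harmonic measure $\omega(\cdot)$. Then $|\Phi(v)|\le\eta^{\omega(v)}K^{1-\omega(v)}$ (Ransford, 1995, §4.3). We use this only for a slit half-plane and a slit disk.

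## 4 Method

We first define the model, then state the results. All proofs are in Appendix A.

### 4.1 Attention Programs

A hard attention head does not change its choice when an unchosen object is deleted. We take this property as the definition.

**Definition 1.** A *lookup of arity $r$* on $I$ is a map $\sigma:2^I\to2^I$ such that

$$\sigma(T)\subseteq T,\qquad|\sigma(T)|\le r,\qquad\sigma(T\setminus\{i\})=\sigma(T)\ \text{ for all }i\in T\setminus\sigma(T).$$

An *$(\ell,r)$-program* is a tree of depth $\ell$. On input $T$, each internal node applies its own lookup to $T$ and branches on the result. The output is the label of the leaf reached. Let $\mathcal F_{\ell,r}(I)$ be the convex hull of the functions computed by $(\ell,r)$-programs with labels in $[-1,1]$.

Shorter programs are padded with the lookup $\sigma\equiv\emptyset$. For fixed $I$ there are finitely many unlabelled trees. Hence $\mathcal F_{\ell,r}(I)$ is compact, and it contains the expected output of every random such program.

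**Definition 2.** A function $F$ on scenes is an *$(\ell,r)$-attention function with range $B$* if, for every scene $S$, the map $T\mapsto F(S_T)/B$ lies in $\mathcal F_{\ell,r}(I)$. For a function of $(S,a)$ we require this for each fixed $a$. A policy is an *$(\ell,r)$-attention policy* if, for every $S$, some random $(\ell,r)$-program with action labels has output law $\pi(\cdot\mid S_T)$ on every input $T$.

Softmax attention is an average of hard attention, so it is included (Lemma 10). The definition does not restrict the state spaces, the attention scores or the number of averaged heads.

### 4.2 Tasks and Agents

Our only assumption on the task concerns a single step.

**Assumption 3** ($(\ell,r)$-locality). The reward is an $(\ell,r)$-attention function with range $1$. For every $S$ and $a$ there is a random $(\ell,r)$-program, labelled by scenes on $I$, with the following property. If $S'$ is its output on $T$, then $S'_T$ has law $P(\cdot\mid S_T,a)$.

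In words, a step can be simulated by looking up the few objects that interact. Section 5 gives examples.

**Definition 4.** An *agent* is a bounded critic (2) together with a policy $\pi$. It is an *$(\ell,r)$-agent with range $B\ge1$* if $\hat V,\hat A$ are $(\ell,r)$-attention functions with range $B$ and $\pi$ is an $(\ell,r)$-attention policy. An agent is *$\varepsilon$-accurate up to $M$* if, for all $|S|\le M$ and all $a$,

$$|\hat Q(S,a)-Q^*(S,a)|\le\varepsilon,\qquad\mathbb E_{a'\sim\pi(\cdot\mid S)}\hat A(S,a')\le\varepsilon.$$

Its error with $N$ objects is

$$\mathrm{err}_N=\sup_{|S|=N,\ a}\ \max\big\{|\hat Q(S,a)-Q^*(S,a)|,\ V^*(S)-V^\pi(S)\big\}.$$

The two accuracy conditions say that the critic and the actor have been trained successfully on small scenes. The regret in $\mathrm{err}_N$ is measured against all policies.

### 4.3 Compositional Generalization

For $u,\rho\in(0,1)$ and $N>M$, define

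$$\theta(u)=\frac2\pi\arcsin\frac u{2-u},\qquad\beta(\rho)=\Pr[\mathrm{Bin}(N,\rho)>M].$$

**Theorem 5.** Let Assumption 3 hold, and let an $(\ell,r)$-agent with range $B$ be $\varepsilon$-accurate up to $M$. Then for all $N>M$ and $\rho,\xi\in(0,1)$,

$$\mathrm{err}_N\le9BH\,(2/\xi^2)^{2\ell}\,\big(\varepsilon+\beta(\rho)\big)^{(1-\xi)\theta(\rho^r)}.$$

In particular,

$$\mathrm{err}_N\le9BH\,64^{\ell}\,\big(\varepsilon+e^{-M/6}\big)^{\frac1{2\pi}\left(\frac M{2N}\right)^r}.\tag{3}$$

The next result matches this bound. Its critic is constant, so it even has the form (1).

**Theorem 6.** Let $r\le M<N$ and $u=(M/N)^r$. In each case below there is a $(1,r)$-local task, and an agent with $\hat V=\hat A=0$ and a constant policy, with the stated properties.

(a) For any $\varepsilon\in(0,1)$ and $\tau\in(0,1]$, the agent is $\varepsilon$-accurate up to $M$ and

$$\mathrm{err}_N\ge\frac\tau9\,\varepsilon^{\theta_\tau},\qquad\theta_\tau=\frac2\pi\arcsin\frac{(1+\tau)u}{2-(1-\tau)u}.$$

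(b) If $N\ge2M$, the agent is $0$-accurate up to $M$ and $\mathrm{err}_N\ge\frac19e^{-3Mu}$.

Fix $\ell,r,B,\gamma$. Let $\mathcal E(M,N,\varepsilon)$ be the supremum of $\mathrm{err}_N$ over all tasks and agents in Theorem 5.

**Corollary 7.** Let $M\ge r$, $N\ge2M$, $\varepsilon\in[0,1)$ and $X=(M/N)^r\min\{M,\log(1/\varepsilon)\}$. Then

$$\tfrac19\,e^{-3X}\ \le\ \mathcal E(M,N,\varepsilon)\ \le\ 18BH\,64^\ell\,e^{-X/(12\pi2^r)}.$$

Separately, if $M/N\to t\in(0,1)$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(M)$, then

$$\mathcal E(M,N,\varepsilon)=\varepsilon^{\theta(t^r)+o(1)}.$$

Exact training thus reaches order $M^2$ objects when lookups select single objects, and order $M^{3/2}$ when they select pairs. For $r=1$, doubling the number of objects turns $\varepsilon$ into about $\varepsilon^{0.216}$. In particular, a bound linear in $\varepsilon$ is impossible for local tasks once the assumption (1) on $Q^*$ is dropped.

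The range is finite because of averaging, over soft attention or over noise. With little averaging it is unlimited.

**Proposition 8.** In Theorem 5, suppose the programs for $R,\hat V,\hat A,\pi$ are not random, and each random transition program takes at most $k$ values. If $M\ge(2k+3)\ell r$, then $\mathrm{err}_N\le7H\varepsilon$ for every $N$.

### 4.4 Deep Transformers

In a deep Transformer, attention scores depend on earlier soft averages. Such a network need not be an attention function for any fixed $\ell$, so we treat it separately.

A *smooth Transformer* has a fixed number of global tokens and a fixed number of tokens per object. Input features are bounded functions of $x$ or of $(x,s_i)$. The network for $\hat A$ also has an action token, affine in $a$, where $\mathcal A\subset\mathbb R^d$ is bounded. The layers use:

- affine maps and residual connections;
- real-analytic activations, such as GELU, SiLU, tanh or softplus;
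- layer normalization with a positive stabilizer;
- softmax heads with scores $q_i\cdot k_j+b_{ij}$.

The bias $b_{ij}\in[-\infty,\infty)$ is an *arbitrary* function of $x$ and of the types and raw states of the two tokens. It can express masks, cross-attention to goals, and arbitrarily sharp attention to nearby objects. A head with no admissible key returns zero. The output is read from a global token.

**Theorem 9.** Let Assumption 3 hold. Let $\hat V$, $\hat A\ge0$ and a deterministic policy $\pi$ be smooth Transformers. There are constants $C,\kappa$ such that $\varepsilon$-accuracy up to $M$ implies, for all $N>M$ and $\rho\in(0,1)$,

$$\mathrm{err}_N\le CH\big(\varepsilon+\beta(\rho)\big)^{\theta(\rho^\kappa)}.$$

The constants depend only on $\ell$, $r$, the architectures, and bounds on the weights, features and actions. They do not depend on the biases $b_{ij}$.

With $\rho=M/(2N)$ and $\varepsilon=0$, the error tends to zero whenever $N=o(M^{1+1/\kappa})$.

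## 5 Examples

**Environments** The mean distance of objects from their goals is a uniform attention head. The indicator that all objects are at their goals needs one lookup, which returns the lowest-indexed misplaced object.

For the dynamics, fix the noise of one step. Suppose the robot influences at most $c$ objects, directly or through chains of contact. Suppose also that each other object evolves on its own and can be deleted without effect. The influenced set is then a lookup of arity $c$, so the dynamics are $(1,c)$-local.

If contacts have well-defined first times, the dynamics are also $(c,1)$-local. Simulate the objects found so far, and look up the new object that they or the robot touch first. Collisions, irreversible mistakes and order constraints such as those of `Ordered-Push` (Haramati et al., 2024) are all permitted.

**Architectures** The function (1) is a $(2,1)$-attention function: draw $i$ uniformly, then draw $j$ by softmax. By Lemma 10, a sum of any number of such heads still has $\ell=2$, with the ranges added. A polynomial of degree $d$ in such heads has $\ell=2d$.

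Any bounded network applied to the $\ell$ highest-scoring objects is an $(\ell,1)$-attention function. Any bounded network applied to $\ell$ features, each max-pooled over $r$-tuples, is an $(\ell,r)$-attention function.

**Exactly Accurate Agents** Let each object be a Markov chain with rewards in $[0,1]$ that advances only when selected. Selecting an absent object does nothing. Let $\phi(s,m)$ be the value of one object when the agent may retire with payoff $m$. Whittle (1980) showed that

$$V^*(S)=\int_0^H\Big(1-\prod_i\partial_m\phi(s_i,m)\Big)\,dm.$$

Hence $V^*(S)=\mathbb E\max_iX_i$ for independent $X_i\in[0,H]$ with distribution functions $\partial_m\phi(s_i,\cdot)$. This is a $(1,1)$-attention function for every horizon.

Take $\hat V=V^*$, $\hat A=V^*-R-\gamma PV^*$, and the index policy of Gittins (1979). This is a $(2,1)$-agent with range $2H$, and it is $0$-accurate for every $M$. Equation (1) fails even here. One object with a one-time unit reward has value $1$, while two copies have value $1+\gamma$.

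## 6 Conclusion and Future Work

For local tasks, accuracy on few objects certifies both the critic and the policy on many objects. We determined the worst-case range of this certificate and its exact dependence on the training error. The analysis also suggests a design choice: the advantage head should have a fixed sign. Appendix A.1 shows that the guarantee fails without it.

**Limitations:** The results are asymptotic, and the constants give no information at $M=3$. As in Haramati et al. (2024), accuracy is assumed on all small scenes, and we analyze neither optimization nor perception. The published EIT would need smooth activations and the head (2) to fall under Theorem 9. We do not claim that the dependence on $H$ and $\ell$, or the exponent $\kappa$, is optimal.

**Future work:** Two natural problems are to determine $\kappa$ from the depth and weights, and to handle dynamics with unboundedly many simultaneous collisions.

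## A Compositional Generalization Theory

We first show why the sign constraint is needed (A.1). We then prove the main theorem (A.2) and its sharpness (A.3), and finally treat deep Transformers (A.4).

### A.1 A Non-Generalizing Critic

Let $f(S)=|S|/(|S|+M)$. This is one softmax head: a robot token has weight $M$ and value $0$, and each object has weight $1$ and value $1$. Consider a task with two actions.

- At $x=0$, action $0$ pays $7\gamma/12$ and ends the episode. Action $1$ pays nothing and moves to $x=1$.
- At $x=1$, action $0$ pays $1/2$ and action $1$ pays $f(S)$. Both end the episode.

Let $\hat Q=Q^*$, except that $\hat Q=\gamma/2$ for action $1$ at $x=0$. Put $\hat V=\hat Q(\cdot,0)$ and $\pi\equiv0$. Since $f\le1/2$ when $|S|\le M$, all hypotheses of Theorem 5 other than $\hat A\ge0$ hold with $\varepsilon=0$ and $\ell=r=B=1$.

With $2M$ objects, $f=2/3$. The critic errs by $\gamma/6$, and even its greedy policy loses $\gamma/12$. Theorem 5 would have given $e^{-\Omega(M)}$.

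### A.2 Main Theorem Proof

#### A.2.1 Lemmas

Fix $I$ with $|I|=N$, and write $\mathcal F_\ell=\mathcal F_{\ell,r}(I)$. We begin with closure properties.

**Lemma 10.**

(a) $B\mathcal F_\ell+B'\mathcal F_\ell\subseteq(B+B')\mathcal F_\ell$ for $B,B'\ge0$.

(b) Label the leaves of a random $(\ell,r)$-program by members of $\mathcal F_{\ell'}$. On input $T$, evaluate the label reached at $T$. The expected result lies in $\mathcal F_{\ell+\ell'}$. In particular, $\mathcal F_\ell\cdot\mathcal F_{\ell'}\subseteq\mathcal F_{\ell+\ell'}$.

(c) Let each of finitely many tokens be global or belong to an object, and give it a weight $\alpha_j>0$. One random lookup of arity $1$ samples a token with probability proportional to its weight, among the global tokens and those of objects in $T$.

*Proof.* Part (a) is convexity.

For (b), replace each label by a random program that represents it. For a product, give a leaf of value $y$ the label $yF'$, where $F'$ is the second factor.

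For (c), give the tokens independent exponential clocks with rates $\alpha_j$. The earliest available token has the required law. Return its object, or $\emptyset$ if it is global or no token is available. For fixed clocks this is a lookup, and its result determines the token. ∎

For $F:2^I\to\mathbb R$ define

$$\mathcal LF(T)=\sum_{i\in T}\big(F(T\setminus\{i\})-F(T)\big).$$

The next lemma is the key step. Deleting an object may change every lookup of a program, yet it costs only one additional lookup.

**Lemma 11.** For $\ell\ge1$,

$$\boxed{F\in\mathcal F_\ell\ \Longrightarrow\ F+\tfrac1{\ell r}\mathcal LF\in\mathcal F_{\ell+1}.}$$

*Proof.* By linearity, we may assume that one program computes $F$. Let $U_1,\dots,U_\ell$ be the results of its lookups on $T$, and let $U$ be their union.

For $1\le t\le\ell$ and $1\le k\le r$, define a program $F_{t,k}$ as follows. It performs the first $t$ lookups of $F$ and considers the set $U_t\setminus(U_1\cup\dots\cup U_{t-1})$.

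- If this set has fewer than $k$ elements, it finishes the original computation and outputs $F(T)$.
- Otherwise, let $w$ be the $k$-th smallest element. The program continues with a copy of the subtree rooted at the node that made the $t$-th lookup. In this copy, every $\sigma$ is replaced by $T\mapsto\sigma(T\setminus\{w\})$.

The element $w$ is determined by the branch taken, and each replaced map is again a lookup of arity $r$. The depth is at most $t+(\ell-t+1)=\ell+1$.

In the second case $w\notin U_1\cup\dots\cup U_{t-1}$. The original program therefore reaches the same $t$-th node on $T\setminus\{w\}$ as on $T$, and $F_{t,k}(T)=F(T\setminus\{w\})$.

Each $w\in U$ arises from exactly one pair $(t,k)$. Deleting an element outside $U$ leaves $F(T)$ unchanged. Hence

$$\sum_{t,k}F_{t,k}(T)=\sum_{w\in U}F(T\setminus\{w\})+(\ell r-|U|)F(T)=\mathcal LF(T)+\ell rF(T).$$

Divide by $\ell r$. ∎

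Let $I_p$ contain each element of $I$ independently with probability $p$. Put $g_F(p)=\mathbb EF(I_p)$. This is a polynomial in $p$, so it is defined for complex $p$. All powers below are principal branches.

**Lemma 12.** If $F\in\mathcal F_\ell$, there are $w_0,w_1,\dots\in[-1,1]$ such that for all complex $|z|<1$,

$$\boxed{g_F\big((1-z)^{1/r}\big)=(1-z)^\ell\sum_{j\ge0}\binom{\ell+j-1}{j}w_jz^j.}$$

Consequently, the modulus of the left side is at most $\big(|1-z|/(1-|z|)\big)^\ell$.

*Proof.* Differentiating one coordinate at a time gives, for any set function $F$,

$$p\,g_F'(p)=p\sum_{i\in I}\mathbb E\big[F(I_p\cup\{i\})-F(I_p\setminus\{i\})\big]=-g_{\mathcal LF}(p).$$

Set $F_0=F$ and $F_{j+1}=F_j+\frac1{(\ell+j)r}\mathcal LF_j$. By Lemma 11, $F_j\in\mathcal F_{\ell+j}$. Hence $w_j:=F_j(I)\in[-1,1]$.

Let $h_j(u)=u^{-\ell-j}g_{F_j}(u^{1/r})$, which is analytic for $|1-u|<1$. With $p=u^{1/r}$,

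$$h_j'(u)=u^{-\ell-j-1}\Big(-(\ell+j)g_{F_j}(p)-\tfrac1rg_{\mathcal LF_j}(p)\Big)=-(\ell+j)\,h_{j+1}(u).$$

Therefore $h_0^{(j)}(1)=(-1)^j\ell(\ell+1)\cdots(\ell+j-1)\,w_j$. The formula is the Taylor expansion of $h_0$ at $1$, with $u=1-z$. The bound follows from $\sum_j\binom{\ell+j-1}j|z|^j=(1-|z|)^{-\ell}$. ∎

Sparse scenes correspond to $z$ near $1$, and the full scene to $z=0$. We now pass from the former to the latter.

**Lemma 13.** Let $\ell\ge0$ and $u,\xi\in(0,1)$. Let $G$ be analytic in the unit disk, with $|G(z)|\le(|1-z|/(1-|z|))^\ell$. If $|G|\le\eta$ on $[1-u,1)$, where $\eta>0$, then

$$\boxed{|G(0)|\le(2/\xi^2)^\ell\,\eta^{(1-\xi)\theta(u)}.}$$

*Proof.* Since $|G(0)|\le1$, we may assume $\eta<1$. Map the disk to the right half-plane by $v=(1+z)/(1-z)$, and put $\Phi(v)=(1-z)^\ell G(z)$. We have

$$\operatorname{Re}v=\frac{1-|z|^2}{|1-z|^2}\le\frac{2(1-|z|)}{|1-z|^2},$$

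so $|\Phi(v)|\le(2/\operatorname{Re}v)^\ell$. Moreover $|\Phi|\le\eta$ on $[1/b,\infty)$, where $b=u/(2-u)$.

On the domain $\{\operatorname{Re}v>\xi^2\}\setminus[1/b,\infty)$, the harmonic measure of the slit is

$$\omega(v)=\frac2\pi\operatorname{Re}\arcsin\frac{v-\xi^2}{1/b-\xi^2}.$$

Indeed, this function is bounded and harmonic, equals $1$ on the slit, and equals $0$ on the vertical boundary. The two-constants theorem gives

$$|G(0)|=|\Phi(1)|\le(2/\xi^2)^\ell\eta^{\omega(1)},\qquad\omega(1)\ge\tfrac2\pi\arcsin\big((1-\xi^2)b\big).$$

Since $y\cot y$ decreases, the ratio $\sin((1-\xi)y)/\sin y$ increases on $(0,\pi/2]$. It is therefore at most $\cos(\pi\xi/2)\le1-\xi^2$. Taking $y=\arcsin b$ yields $\omega(1)\ge(1-\xi)\theta(u)$. ∎

**Lemma 14.** Let $F\in\mathcal F_\ell$, with $|F(T)|\le\varepsilon$ whenever $|T|\le M<N$. For all $\rho,\xi\in(0,1)$,

$$\boxed{|F(I)|\le(2/\xi^2)^\ell\big(\varepsilon+\beta(\rho)\big)^{(1-\xi)\theta(\rho^r)}.}$$

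*Proof.* For $0<p\le\rho$,

$$|g_F(p)|\le\varepsilon+\Pr[|I_p|>M]\le\varepsilon+\beta(\rho).$$

Apply Lemmas 12 and 13 to $G(z)=g_F((1-z)^{1/r})$ with $u=\rho^r$. Here $G(0)=F(I)$. ∎

The last lemma is a standard residual argument (Williams and Baird, 1993). For any agent, define

$$\Delta=\hat V-\hat A-R-\gamma P\hat V,\qquad\Gamma(S)=\mathbb E_{a\sim\pi(\cdot\mid S)}\hat A(S,a).$$

**Lemma 15.**

(a) If the agent is $\varepsilon$-accurate up to $M$, then $|\Delta|\le3\varepsilon$ and $0\le\Gamma\le\varepsilon$ on scenes with at most $M$ objects.

(b) If $|\Delta|\le d_1$ and $\Gamma\le d_2$ on all scenes with $N$ objects, then $\mathrm{err}_N\le H(2d_1+d_2)$.

*Proof.* The Bellman equation gives

$$\Delta=(\hat Q-Q^*)+\gamma P(V^*-\hat V).\tag{4}$$

(a) On small scenes, $V^*=\sup_aQ^*\le\hat V+\varepsilon$ and $V^*\ge\mathbb E_\pi Q^*\ge\hat V-2\varepsilon$. Now use (4).

(b) For every action, $\hat A\ge0$ implies

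$$R+\gamma P\hat V=\hat V-\hat A-\Delta\le\hat V+d_1.$$

Iterating along an arbitrary policy gives $V^*\le\hat V+Hd_1$. The average of the left side over $\pi$ is at least $\hat V-d_1-d_2$, so $V^\pi\ge\hat V-H(d_1+d_2)$. These two inequalities bound the regret.

They also give $|V^*-\hat V|\le H(d_1+d_2)$. By (4),

$$|\hat Q-Q^*|\le d_1+\gamma H(d_1+d_2)\le H(d_1+d_2).\qquad∎$$

#### A.2.2 Proof

*Proof of Theorem 5.* Fix a scene $S$ with $N$ objects and an action $a$. In the transition program, replace each label $S'$ by the function $T\mapsto\hat V(S'_T)/B$. Lemma 10(b) shows that $T\mapsto P\hat V(S_T,a)$ lies in $B\mathcal F_{2\ell}$. By Lemma 10(a) and $B\ge1$,

$$T\mapsto\Delta(S_T,a)/(4B)\quad\text{lies in }\mathcal F_{2\ell}.$$

Substituting $\hat A$ into the policy program shows likewise that $T\mapsto\Gamma(S_T)/B$ lies in $\mathcal F_{2\ell}$.

By Lemma 15(a), both functions have modulus at most $\varepsilon$ when $|T|\le M$. Lemma 14 gives $|\Delta(S,a)|\le4B\delta$ and $\Gamma(S)\le B\delta$, where

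$$\delta=(2/\xi^2)^{2\ell}\big(\varepsilon+\beta(\rho)\big)^{(1-\xi)\theta(\rho^r)}.$$

Since $S$ and $a$ were arbitrary, Lemma 15(b) gives $\mathrm{err}_N\le9BH\delta$.

For (3), take $\xi=1/2$ and $\rho=M/(2N)$. Chernoff's bound gives $\beta(\rho)\le e^{-M/6}$, and $\theta(u)\ge u/\pi$. This proves (3) when $\varepsilon+e^{-M/6}\le1$. Otherwise, use $|\Delta|\le4B$ and $\Gamma\le B$ in Lemma 15(b). ∎

*Proof of Proposition 8.* Evaluating $\Delta(S,a)$ uses $3\ell$ lookups for $\hat V,\hat A,R$, and $2\ell$ for each of the $k$ transition programs. Let $U$ be the union of their results on input $I$, so that $|U|\le M$.

Deleting the other objects one at a time changes no lookup. Hence $\Delta(S,a)=\Delta(S_U,a)$, which has modulus at most $3\varepsilon$. The same argument gives $\Gamma\le\varepsilon$. Apply Lemma 15(b). ∎

### A.3 Sharpness

We build tasks from bounded analytic functions.

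**Lemma 16.** Let $f$ be analytic on $\operatorname{Re}v>0$, real on the positive axis, and satisfy $|f|\le1$. For $\tau\in(0,1]$ write

$$G(z)=\frac\tau9(1-z)^2f\Big(\frac{1+z}{1-z}+\tau\Big)=\sum_{j\ge0}c_jz^j.$$

Then the $c_j$ are real, $\sum_j|c_j|\le1$, and $G(1):=\sum_jc_j=0$.

*Proof.* The coefficients are real because $G$ is real on $(-1,1)$. Cauchy's estimate gives $|f'|\le1/\tau$ on $\operatorname{Re}v>\tau$. Hence $|G'|\le\frac\tau9(4+2/\tau)\le\frac23$ in the disk. By Cauchy–Schwarz and Parseval,

$$\sum_j|c_j|\le\frac19+\frac\pi{\sqrt6}\Big(\sum_jj^2c_j^2\Big)^{1/2}\le\frac19+\frac{2\pi}{3\sqrt6}<1.$$

Finally, $G(z)\to0$ as $z\uparrow1$. ∎

*Proof of Theorem 6.* Let each object have one of $N$ colors, and put

$$u_m=\binom mr\Big/\binom Nr\le(m/N)^r.$$

Given $G$ as in Lemma 16, set $F(S)=G(1-u_m)$, where $m$ is the number of distinct colors in $S$.

This is a $(1,r)$-attention function with range $1$. With probability $|c_j|$, draw a list of $j$ independent uniform $r$-sets of colors. Look up the first listed set whose colors are all present, and return the lowest-indexed object of each of these colors. Output $\operatorname{sign}(c_j)$ if there is no such set, and $0$ otherwise. With the remaining probability, output $0$. The expected output is $\sum_jc_j(1-u_m)^j=F(S)$.

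The task has a single decision, followed by an absorbing global state with reward $0$. Action $0$ pays $0$ and action $1$ pays $F(S)$. The agent has $\hat V=\hat A=0$ and always takes action $0$. It is $\varepsilon$-accurate up to $M$ provided $|G(1-u_m)|\le\varepsilon$ for all $m\le M$. A scene containing all $N$ colors gives $\mathrm{err}_N\ge G(0)$.

It remains to choose $f$. For $m<r$ we have $G(1-u_m)=G(1)=0$. For $r\le m\le M$, the argument of $f$ at $z=1-u_m$ is

$$2/u_m-1+\tau\ \ge\ d:=2/u-1+\tau.$$

(a) Let $\lambda=\frac2\pi\log(1/\varepsilon)$ and

$$f(v)=\frac{\cosh(\lambda\arccos(v/d))}{\cosh(\lambda\pi/2)}.$$

On the cut $[d,\infty)$, the two boundary values of $\arccos(v/d)$ are opposite imaginary numbers. Since $\cosh$ is even, $f$ extends continuously, and hence analytically, across the cut. There it satisfies $|f|\le1/\cosh(\lambda\pi/2)\le2\varepsilon$, which gives the required accuracy.

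In the right half-plane $0\le\operatorname{Re}\arccos(v/d)\le\pi/2$, so $|f|\le1$. Using $\cosh y/\cosh y'\ge e^{y-y'}$ for $0\le y\le y'$, we obtain

$$G(0)=\frac\tau9f(1+\tau)\ge\frac\tau9\exp\Big(-\lambda\arcsin\frac{1+\tau}d\Big)=\frac\tau9\varepsilon^{\theta_\tau}.$$

(b) Take $\tau=1$ and the Blaschke product

$$f(v)=\prod_{m=r}^M\frac{2-u_mv}{2+u_mv}.$$

Then $G(1-u_m)=0$ for all $m\le M$. Since $u_m\le u\le1/2$,

$$G(0)=\frac19\prod_{m=r}^M\frac{1-u_m}{1+u_m}\ge\frac19\prod_{m=r}^Me^{-3u_m}\ge\frac19e^{-3Mu}.\qquad∎$$

*Proof of Corollary 7.* The upper bound follows from (3), because

$$\varepsilon+e^{-M/6}\le2\exp\big(-\min\{M,\log(1/\varepsilon)\}/6\big).$$

For the lower bound, use Theorem 6(b) if $\log(1/\varepsilon)>M$. Otherwise use Theorem 6(a) with $\tau=1$, where $\theta_1=\frac2\pi\arcsin u\le u$.

For the asymptotic statement, fix $\rho<t$. Then $\beta(\rho)=e^{-\Omega(M)}$, which is eventually at most $\varepsilon$. Theorem 5 gives

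$$\liminf\frac{\log\mathcal E}{\log\varepsilon}\ge(1-\xi)\theta(\rho^r).$$

Let $\xi\downarrow0$ and $\rho\uparrow t$. Theorem 6(a) with fixed $\tau$, followed by $\tau\downarrow0$, gives the matching upper limit. ∎

### A.4 Relaxing the Assumption on the Architecture

We expand a deep network as a series of longer and longer programs. The idea comes from the simulation of analytic functions by coin flips (Nacu and Peres, 2005), but the argument below is self-contained.

For an integer $C\ge2$, let $\mathcal W_C$ consist of the set functions

$$F=\sum_{n\ge1}F_n,\qquad F_n\in C^n\mathcal F_{Cn},\qquad\|F_n\|_\infty\le Ce^{-n/C}.$$

These classes are compact and convex, increase with $C$, and satisfy $\|F\|_\infty\le C^2$. They are preserved by restriction to the subsets of any $U\subseteq I$. Also $\mathcal F_\ell\subseteq\mathcal W_C$ for $C\ge\ell$.

Applying Lemma 10 term by term gives two further properties. First, $\mathcal W_C+\mathcal W_C\subseteq\mathcal W_{2C}$. Second, substituting members of $\mathcal W_C$ into a random $(\ell,r)$-program gives a member of $\mathcal W_{C+\ell}$. No constant in this subsection depends on $I$.

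**Lemma 17.** Let $\phi$ be real-analytic near a compact interval $J$. There is $C'=C'(C,\phi,J)$ such that $\phi(F)\in\mathcal W_{C'}$ for every $F\in\mathcal W_C$ with values in $J$.

*Proof.* Write the Chebyshev series of $\phi$ on $J$ as $\sum_{k\ge0}\phi_k$, with $\deg\phi_k\le k$. Its terms decay geometrically on a Bernstein ellipse (Trefethen, 2013, Ch. 8). Hence, for some $K\ge C$:

- $|\phi_k(y)|\le Ke^{-k/K}$ for complex $y$ within $1/K$ of $J$;
- the absolute values of the monomial coefficients of $\phi_k$ sum to at most $K^{k+1}$.

Put $\Lambda=e^{1/(2K)}$, and choose $n_0$ with $\sum_{n>n_0}Ce^{-n/C}(\Lambda^n+1)\le1/K$. For complex $|\zeta|\le\Lambda$ define

$$F^\zeta=\sum_{n\le n_0}F_n+\sum_{n>n_0}\zeta^nF_n,\qquad\Phi^\zeta=\sum_{k\ge0}\zeta^{k+1}\phi_k(F^\zeta).$$

Then $\|F^\zeta-F\|_\infty\le1/K$. The second series therefore converges uniformly and is bounded by a constant $K'$. By Cauchy's estimate, its Taylor coefficients in $\zeta$ satisfy $\|\Phi_n\|_\infty\le K'\Lambda^{-n}$. Setting $\zeta=1$ gives $\phi(F)=\sum_{n\ge1}\Phi_n$.

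Only terms with $k<n$ contribute to $\Phi_n$. They contribute products $F_{n_1}\cdots F_{n_d}$ with $d<n$, in which the indices exceeding $n_0$ sum to less than $n$. Hence $\sum_in_i\le m:=(n_0+1)n$.

There are at most $2^m$ such tuples, and each product lies in $C^m\mathcal F_{Cm}$. It follows that

$$\Phi_n\in nK^n(2C)^m\mathcal F_{Cm}.$$

Both defining conditions of $\mathcal W_{C'}$ now hold for a sufficiently large $C'$. ∎

Taking $\phi(y)=y^2$ and polarizing shows that products are covered as well.

**Lemma 18.** There is $\kappa=\kappa(C,r)$ with the following property. If $F\in\mathcal W_C$ and $|F(T)|\le\varepsilon$ for $|T|\le M<N$, then for all $\rho\in(0,1)$,

$$\boxed{|F(I)|\le2C^2\big(\varepsilon+\beta(\rho)\big)^{\theta(\rho^\kappa)}.}$$

*Proof.* Let $G_n(z)=g_{F_n}((1-z)^{1/r})$. Lemma 12 gives $|G_n|\le(C3^C)^n$ on $|z|\le1/2$. On the real segment $[0,1/2]$ we have $|G_n|\le\|F_n\|_\infty\le Ce^{-n/C}$.

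Let $\omega$ be the harmonic measure of this segment in the slit disk of radius $1/2$. It tends to $1$ as $z\to0$. Choose a neighborhood of $0$, depending only on $C$, in which

$$\omega/C-(1-\omega)\log(C3^C)\ge1/(2C).$$

There the two-constants theorem gives $|G_n|\le Ce^{-n/(2C)}$ for every $n$. Summing over $n$, we find $\delta=\delta(C,r)\in(0,1)$ such that

$$|g_F(e^{-w})|\le2C^2\quad\text{for all complex }|w|\le\delta.\tag{5}$$

The same bound holds for the restriction $F|_U$ to the subsets of any $U\subseteq I$. Thinning twice gives

$$g_F(pq)=\mathbb E\,g_{F|_{I_p}}(q)\qquad(0\le p\le1).$$

This holds for $q\in[0,1]$, and hence for all complex $q$, since both sides are polynomials. Thus (5) extends to every $w$ within distance $\delta$ of $[0,\infty)$.

Put $\kappa=3/\delta$. For $|z|<1$, the point $w=-\log(1-z)/\kappa$ has $\operatorname{Re}w>-(\log2)/\kappa$ and $|\operatorname{Im}w|<\pi/(2\kappa)$. It therefore lies in that region. Consequently

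$$G(z)=g_F\big((1-z)^{1/\kappa}\big)/(2C^2)$$

is bounded by $1$ in the disk, and by $\varepsilon+\beta(\rho)$ on $[1-\rho^\kappa,1)$. Apply Lemma 13 with $\ell=0$, and let $\xi\downarrow0$. ∎

*Proof of Theorem 9.* Fix $S$ and $a$. Regard each feature of each token as a function of $T\subseteq I$, by allowing as keys only the global tokens and the tokens of objects in $T$. For tokens present in $S_T$, this agrees with running the network on $S_T$.

We show by induction over the operations that every feature lies in some $\mathcal W_C$, where $C$ depends only on the quantities listed in the theorem.

Input features are bounded constants. Affine maps and residual connections are covered by sums and bounded scalings. Activations are covered by Lemma 17. So is layer normalization, which uses products and the inverse square root of a quantity bounded away from zero.

For a softmax head, put $\alpha_{ij}=e^{b_{ij}}$. Its output at token $i$ is the quotient $Y/Z$, where

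$$Y=\frac{\sum_j\alpha_{ij}e^{q_i\cdot k_j}v_j}{\sum_j\alpha_{ij}},\qquad Z=\frac{\sum_j\alpha_{ij}e^{q_i\cdot k_j}}{\sum_j\alpha_{ij}}.$$

The sums run over the available keys with $\alpha_{ij}>0$. If there are none, set $Y=0$ and $Z=1$.

By Lemma 17, the functions $e^{q_i\cdot k_j}$ and the coordinates of $e^{q_i\cdot k_j}v_j$ lie in a common class. By Lemma 10(c), averaging them costs one random lookup, whatever the biases are. The values of $Z$ lie in a fixed compact subinterval of $(0,\infty)$, because $q_i\cdot k_j$ is bounded. Lemma 17 therefore applies to $1/Z$, and the induction is complete.

Substituting $\hat V$ into the transition program now shows that $T\mapsto\Delta(S_T,a)$ lies in some $\mathcal W_C$. For $T\mapsto\Gamma(S_T)=\hat A(S_T,\pi(S_T))$, repeat the induction with the policy's outputs feeding the action token. This is permitted because the biases do not depend on the action.

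Lemma 15(a) bounds both functions by $3\varepsilon$ on small sub-scenes. Lemma 18 then bounds $|\Delta(S,a)|$ and $\Gamma(S)$ by $6C^2(\varepsilon+\beta(\rho))^{\theta(\rho^\kappa)}$. Lemma 15(b) completes the proof. ∎
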